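# An integral test and sharp lower bounds for the filter-based stochastic algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** The analysis of the Filter-based Stochastic Algorithm (FbSA) by Macêdo, Karas, Costa and Rocha gives convergence of the whole sequence when only finitely many pairs enter the filter. We determine when this happens. Consider a continuous problem whose nonoptimal feasible points have positive measure, sampling laws bounded above and below by multiples of a fixed measure, and a nonoptimal start. Then finiteness of the filter and convergence to the global minimum both have probability one or both have probability zero, according to an explicit integral test. In the second case the best points accumulate at every interior point of the feasible set. If the minimizer is unique, nondegenerate and interior to the box, and an inequality constraint is active, the number of pairs added in $N$ evaluations has exact order $\log N$. For the surrogate-assisted version with $n\ge2$ variables, $n_t$ trial points and perturbation probabilities $P_k$, subsequential convergence holds on all continuous problems if and only if $\sum_kP_k^{nn_t}=\infty$. For constant $P_k$, its worst-case cost on Lipschitz problems has order $\varepsilon^{-nn_t}$.

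**Keywords** Global optimization · Filter method · Zero-one law · Lower bounds

## 1 Introduction

The purpose of this paper is to find how far the convergence results of Macêdo, Karas, Costa and Rocha [7] can be strengthened. They concern the general FbSA and its version FbSA-RBF, assisted by radial basis function surrogates, for the problem

$$\begin{array}{ll}\text{minimize}&f(x)\\ \text{subject to}&c_i(x)\le0,\ i\in\mathcal I,\qquad c_i(x)=0,\ i\in\mathcal E,\qquad x\in\mathcal D.\end{array}\tag{1}$$

We scale the box to $\mathcal D=[0,1]^n$. Throughout, $f$ and the $c_i$ are continuous and the feasible set $\mathcal D_V$ is nonempty. We write $f^*$ for the optimal value, $h(x)$ for the norm of the vector of constraint violations, and $\mu$ for Lebesgue measure.

Filter methods originate with Fletcher and Leyffer [2]. The FbSA uses the slanting envelope of Chin and Fletcher [1], with a constant $\alpha\in(0,1)$, and enlarges the filter only when the objective increases, as in [3,6]. Sufficient conditions for almost sure convergence are known for random search [9,13], stochastic filter methods [8], surrogate-guided sampling [10,12], and random coordinate perturbations with probabilities bounded away from zero [15]. Converse results are rarer. Huang and Zhang [4] recently gave one for probabilistic direct search, but we know of none for stochastic filter methods.

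Theorems 2–4 of [7] draw three conclusions about the best points $X_k^*$. First, $f^*$ is an accumulation point of $f(X_k^*)$. Second, $f(X_k^*)\to f^*$ if the set $\mathcal K_a$ of iterations that enlarge the filter is finite. Third, $X_k^*$ converges if the minimizer is unique. The proof of the third uses the second, so both depend on $\mathcal K_a$ being finite. This is a property of the run, and [7] gives no condition on the problem that decides it.

Our main result, Theorem 2, gives such a condition. Suppose that the sampling laws are comparable to a measure $\nu$, that the nonoptimal feasible points have positive measure, and that the start is not optimal. Then $\mathcal K_a$ is almost surely finite if

$$\int_{\{0<h<\rho\}}\frac{\nu(dx)}{\nu\{y\in\mathcal D_V:\ f(y)\le f(x)+\alpha h(x)\}}<\infty\quad\text{for some }\rho>0.$$

Otherwise, almost surely, $\mathcal K_a$ is infinite and $f(X_k^*)$ has no limit.

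Section 2 proves this test and finds the growth rate of $\mathcal K_a$ at a nondegenerate minimizer. Section 3 treats FbSA-RBF, whose coordinate moves need a separate argument, and finds the exact limits of the first conclusion. Section 4 gives examples and Section 5 concludes.

## 2 General filter-based stochastic algorithm

### 2.1 The algorithm

We count one iteration for each evaluated point $Y_k$, as in [7, Alg. 2]. Skipping the forbidden points gives the indexing of [7, Alg. 1]. As in the analysis of [7], the run is never stopped.

Put $\varphi=f+\alpha h$. A pair $(f_j,h_j)$ *forbids* $y$ if

$$\varphi(y)\ge f_j\quad\text{and}\quad h(y)\ge(1-\alpha)h_j.\tag{2}$$

The *pair of* $x$ is $(f(x),h(x))$.

**Algorithm 1 - FbSA**

Given $\alpha\in(0,1)$, $\varepsilon_h>0$ and $X_0^*\in\mathcal D$, set $F_0=\emptyset$. For $k=1,2,\dots$:

1. Generate $Y_k\in\mathcal D$. Set $F_k=F_{k-1}$ and $X_k^*=X_{k-1}^*$.
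2. If $Y_k$ is forbidden neither by a pair in $F_{k-1}$ nor by the pair of $X_{k-1}^*$, then:
   - if $f(Y_k)>f(X_{k-1}^*)$, add the pair of $X_{k-1}^*$ to $F_k$ (so $k\in\mathcal K_a$);
   - if $h(Y_k)<h(X_{k-1}^*)+\varepsilon_h$, set $X_k^*=Y_k$ (successful iteration).

Let $r_k$ be the minimum of $\varepsilon_h$ and the numbers $(1-\alpha)h_j$ with $(f_j,h_j)\in F_k$. The first two lemmas hold for any sequence $(Y_k)$. Item (iv) below is the feasibility property of Karas, Oening and Ribeiro [6], and we include its short proof.

**Lemma 1** *The following statements hold.*

*(i) Every pair in $F_k$ has $h_j>0$. Moreover, $k\in\mathcal K_a$ if and only if $f(X_k^*)>f(X_{k-1}^*)$, and then $X_{k-1}^*$ is infeasible.*

*(ii) If $Y_k$ is feasible, then $X_k^*$ is feasible and $f(X_k^*)\le f(Y_k)$. If also $X_{k-1}^*$ is infeasible, then $X_k^*=Y_k$.*

*(iii) If $X_{k-1}^*$ is feasible, then $\varphi(Y_k)<f(X_{k-1}^*)$ is necessary for success. It is sufficient when $h(Y_k)<r_{k-1}$.*

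*(iv) For each $\rho>0$, only finitely many successful iterations have $h(Y_k)\ge\rho$.*

*Proof* A point that is not forbidden and increases $f$ has $h(Y_k)<(1-\alpha)h(X_{k-1}^*)$. This gives (i). In particular, no pair in the filter forbids a feasible point, so (ii) and (iii) follow from (2).

For (iv), let $z_1,z_2,\dots$ be the points of the successful iterations, and suppose that $\bar h=\limsup h(z_j)>0$. Take a subsequence along which $h\to\bar h$ and $f$ converges. Two sufficiently late indices $i<l$ of it satisfy

$$\varphi(z_l)\ge f(z_i),\qquad h(z_l)\ge(1-\alpha)h(z_j)\quad\text{for all }j\ge i.$$

Let $j$ be the first index in $[i,l-1]$ whose pair enters the filter, or $j=l-1$ if there is none. By (i), $f(z_j)\le f(z_i)$. Thus $z_l$ was tested against the pair of $z_j$, which forbids it. This is a contradiction. □

Call $x$ an *$\varepsilon$-solution* if $f(x)\le f^*+\varepsilon$ and $h(x)\le\varepsilon$.

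**Lemma 2** *Let $k>K$, $\varphi(Y_k)\le f^*+\varepsilon$ and $h(Y_k)<\min\{r_K,(1-\alpha)\varepsilon\}$. Then some $X_j^*$ with $K\le j\le k$ is an $\varepsilon$-solution. Consequently, if $(Y_k)$ accumulates at a global minimizer, then $(X_k^*)$ accumulates at some global minimizer.*

*Proof* If $Y_k$ is not forbidden, then $X_k^*=Y_k$. Otherwise the forbidding pair is not in $F_K$, so it is the pair of some $X_j^*$ with $K\le j<k$. By (2), this point is an $\varepsilon$-solution. For the last assertion, let $K\to\infty$ and $\varepsilon\to0$, and use compactness. □

### 2.2 Global convergence

Let $\mathcal G_k$ be the $\sigma$-algebra of the run up to iteration $k$, and write $\Pr_k=\Pr(\,\cdot\mid\mathcal G_{k-1})$. Let $\nu$ be a finite Borel measure on $\mathcal D$ that is positive on nonempty relatively open sets. We consider the following hypotheses, with constants $a,b,\rho_0>0$.

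**H1** *$\Pr_k(Y_k\in A)\ge a\,\nu(A)$ for all $k$ and all Borel sets $A\subset\{h<\rho_0\}$.*

**H2** *$\nu\{x\in\mathcal D_V:f(x)>f^*\}>0$.*

**H3** *$\Pr_k(Y_k\in A)\le b\,\nu(A)$ for all $k$ and all Borel sets $A\subset\{h<\rho_0\}$.*

Within these bounds, the laws may depend arbitrarily on the past. In [7, Thm. 2] the lower density bound is placed on a subsequence of best points, which would make them dense in $\mathcal D$. We place it on the evaluated points, where FbSA-RBF satisfies it (Lemma 6). Hypothesis H2 usually excludes exact equality constraints. It allows equalities relaxed to inequalities, as in the experiments of [7].

We repeatedly use Lévy's form of the Borel–Cantelli lemma [16, §12.15]. For events $A_k\in\mathcal G_k$, almost surely, either $\sum\Pr_k(A_k)$ and $\sum1_{A_k}$ are both finite, or both are infinite and the ratio of their partial sums tends to one.

We say that a run *settles* if $X_k^*$ is feasible for all large $k$, and that it *oscillates* otherwise. The next lemma explains these names.

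**Lemma 3** *Under H1 and H2, the following statements hold almost surely.*

*(i) If the run settles, then $\mathcal K_a$ is finite and $f(X_k^*)\to f^*$. If also the global minimizer $x^*$ is unique, then $X_k^*\to x^*$.*

*(ii) If the run oscillates, then $\mathcal K_a$ is infinite, $f(X_k^*)$ has no limit, and $h(X_k^*)\to0$. The best points accumulate at every point of the support of $\nu|_{\mathcal D_V}$, in particular at every interior point of $\mathcal D_V$.*

*Proof* By H1 and Lemma 2, a subsequence of $(X_k^*)$ tends to a global minimizer. If the run settles, then $f(X_k^*)$ is eventually nonincreasing by Lemma 1(i), and (i) follows.

Let $A\subset\mathcal D_V$ have $\nu(A)>0$. In an oscillating run, the events $\{h(X_{k-1}^*)>0,\ Y_k\in A\}$ have conditional probabilities with infinite sum. By Lemma 1(ii), $X_k^*\in A$ infinitely often. Applying this to the traces on $\mathcal D_V$ of a countable base gives the accumulation points.

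By H2, we may also take $A=\mathcal D_V\cap\{f>f^*+\eta\}$ for some $\eta>0$. Hence $f(X_k^*)$ has no limit, and so increases infinitely often. There are then infinitely many successful iterations, and Lemma 1(iv) gives $h(X_k^*)\to0$. □

Two cases can be decided without an upper bound on the sampling laws. The first shows that the envelope constant must be a local exact penalty parameter for the algorithm to converge.

**Theorem 1** *Assume H1 and H2.*

*(i) If for every $\rho>0$ there is $x$ with $h(x)<\rho$ and $f(x)+\alpha h(x)<f^*$, then the run oscillates almost surely.*

*(ii) If $h$ vanishes near every global minimizer, then the run settles almost surely.*

*Proof* (i) Each set $\{h<1/j,\ \varphi<f^*\}$ is relatively open and nonempty, and consists of infeasible points. By H1, $(Y_k)$ visits each of them infinitely often. In a settling run, $r_k$ is eventually a positive constant. Lemma 1(iii) then gives infinitely many infeasible best points, a contradiction.

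(ii) By compactness, there are $\eta,\rho>0$ such that every infeasible point with $\varphi<f^*+\eta$ has $h\ge\rho$. By H1 and Lemma 1(ii), the best point is infinitely often feasible with value below $f^*+\eta$. By Lemma 1(iii), the first infeasible best point after such a time has $h\ge\rho$. Lemma 1(iv) allows only finitely many of these. □

For the general case, define

$$V(t)=\nu\{y\in\mathcal D_V:f(y)\le t\},\qquad I(\rho)=\int_{\{0<h<\rho\}}\frac{d\nu}{V(\varphi)},\tag{3}$$

with $1/0=\infty$. The integrand controls where the best point can leave the feasible set.

**Lemma 4** *Assume H1 and H3. Let $\tau$ be a stopping time at which $X_\tau^*$ is feasible, and let $\tau'$ be the first later time with an infeasible best point. For every Borel set $B\subset\{0<h<\rho_0\}$ determined at time $\tau$,*

$$\Pr(\tau'<\infty,\ X_{\tau'}^*\in B\mid\mathcal G_\tau)\le\frac ba\int_B\frac{d\nu}{V(\varphi)}.$$

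*Proof* By H3, Lemma 1(iii) and Fubini's theorem, the left side is at most

$$b\int_B\sum_{j\ge0}\Pr\big(\tau'>\tau+j,\ f(X_{\tau+j}^*)>\varphi(x)\mid\mathcal G_\tau\big)\,\nu(dx).$$

On the event in the sum, Lemma 1 shows that none of $Y_{\tau+1},\dots,Y_{\tau+j}$ is feasible with value at most $\varphi(x)$. By H1, this has probability at most $(1-aV(\varphi(x)))^j$. Summing over $j$ gives the result. □

We can now prove the main result.

**Theorem 2** *Assume H1–H3.*

*(i) If $I(\rho)<\infty$ for some $\rho>0$, then the run settles almost surely.*

*(ii) If $I(\rho)=\infty$ for all $\rho>0$, then almost surely the run oscillates or $X_0^*$ is a global minimizer.*

*Proof* (i) By dominated convergence, $I(\rho)\to0$ as $\rho\to0$. Fix $\rho<\rho_0$ with $bI(\rho)/a\le1/2$. By H1, H2 and Lemma 1(ii), the best point is feasible infinitely often, so an oscillating run leaves $\mathcal D_V$ infinitely often. By Lemma 1(iv), all but finitely many of these exits land in $B=\{0<h<\rho\}$.

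Apply Lemma 4 at the successive returns to $\mathcal D_V$. The probability that the exits numbered $j+1,\dots,j+l$ all occur and land in $B$ is at most $2^{-l}$. Letting $l\to\infty$ and taking the union over $j$ proves (i).

(ii) Fix $\rho<\rho_0$ and define

$$T(t)=\inf\{k\ge1:Y_k\in\mathcal D_V,\ f(Y_k)\le t\},\qquad J_\rho=\int_{\{0<h<\rho\}}T(\varphi)\,d\nu.$$

We first show that $J_\rho=\infty$ almost surely, by the argument of Jeulin's lemma [5]. Suppose that $G=\{J_\rho\le C\}$ has probability $p>0$ for some finite $C$. By H3, $\Pr(T(t)\le u)\le ubV(t)$. Taking $u=p/(2bV(t))$ gives

$$\mathbb E[1_G\,T(t)]\ge\frac{p^2}{4bV(t)}.$$

This also holds when $V(t)=0$, because then $T(t)=\infty$ almost surely. Integration gives $C\ge p^2I(\rho)/(4b)=\infty$, a contradiction.

Now consider a settling run in which $X_0^*$ is not a global minimizer. By Lemma 3(i), for large $k$ the point $X_{k-1}^*$ is one of the feasible points among $Y_1,\dots,Y_{k-1}$. For such $k$, the inequality $T(t)\ge k$ implies $f(X_{k-1}^*)>t$. Hence the events

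$$A_k=\{0<h(Y_k)<\rho,\ \varphi(Y_k)<f(X_{k-1}^*)\}$$

satisfy $\Pr_k(A_k)\ge a\,\nu\{0<h<\rho,\ T(\varphi)\ge k\}$ for large $k$. The right sides are bounded and sum to $aJ_\rho=\infty$. Thus $A_k$ occurs infinitely often, simultaneously for all rational $\rho<\rho_0$. Taking $\rho$ below the final value of $r_k$ and applying Lemma 1(iii) contradicts settling. □

### 2.3 Growth of the filter

We now count the filter updates on regular problems with a binding constraint.

**H4** *There are no equality constraints. The global minimizer $x^*$ is unique and interior to $\mathcal D$. Near $x^*$, the data are $C^2$ and $\nu=\mu$. There are $q\ge1$ active constraints, with independent gradients and positive multipliers. The Hessian of the Lagrangian is positive definite on their common tangent space.*

Put $\gamma=(n+q)/2$ and $\psi=\max\{h,\varphi-f^*\}$. Under H4, $\psi$ is nonnegative and vanishes only at $x^*$. If the pair of $x$ forbids $y$, then $h(x)\le\psi(y)/(1-\alpha)$ and $f(x)-f^*\le\psi(y)$. Therefore

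$$(1-\alpha)\psi(x)\le\psi(y).\tag{4}$$

Below, $\kappa$ and $C$ denote positive deterministic constants that may change from line to line, and $\asymp$ means equality up to such factors.

**Lemma 5** *Under H4, there is $t_0>0$ such that, for $s>0$ and $0<t\le t_0$,*

$$\nu\{\psi<t\}\le Ct^\gamma,\qquad\nu\{0<h<s,\ \psi<t\}\le Cst^{\gamma-1},\tag{5}$$

$$V(f^*+t)\ge\kappa t^\gamma,\qquad\nu\{h>0,\ f\le f^*,\ \psi<t\}\ge\kappa t^\gamma.\tag{6}$$

*Moreover, $f-f^*\ge-Ch$ on $\mathcal D$.*

*Proof* Choose $C^2$ coordinates $(u,v)\in\mathbb R^q\times\mathbb R^{n-q}$ centered at $x^*$, where the $u_j$ are the active constraints. Near $x^*$,

$$f-f^*=Q(v)-\sum_j\ell_j(u,v)u_j,\qquad Q(v)\asymp|v|^2,\qquad\ell_j\asymp1,\qquad h\asymp\sum_j\max\{u_j,0\}.$$

The positive parts of the $u_j$ are at most $C\psi$. The first identity then bounds their negative parts and $|v|^2$ by $C\psi$. Hence $\psi\asymp|u|+|v|^2$. By compactness, $\{\psi<t_0\}$ lies in this neighborhood for small $t_0$.

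This gives (5), since $0<h<s$ forces some $u_j\in(0,Cs)$. For (6), fix a small $\delta>0$ and take $|v|^2<\delta^2t$. Take all $u_j\in(-\delta t,0)$ for the first bound, and all $u_j\in(\delta t,2\delta t)$ for the second.

The last assertion follows from the expansion on $\{\psi<t_0\}$. Elsewhere, $f<f^*$ implies $h=\psi\ge t_0$, and $f$ is bounded. □

The lower bound in the next theorem adapts the classical logarithmic count of records [11]. The upper bound uses the slope of the envelope.

**Theorem 3** *Assume H1–H4. There are constants $\kappa,C>0$ such that, almost surely on $\{X_0^*\ne x^*\}$,*

$$\kappa\log N\le|\mathcal K_a\cap[1,N]|\le C\log N\quad\text{for all large }N.$$

*Proof* Reduce $t_0$ so that $t_0\le\min\{\rho_0,\varepsilon_h\}$ and the set $A=\mathcal D_V\cap\{f>f^*+t_0\}$ has $\nu(A)>0$. Put

$$m_k=\min\{t_0,\psi(X_0^*),\psi(Y_1),\dots,\psi(Y_k)\},$$

which is positive almost surely. For large $N$, Lemma 5 gives

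$$\Pr(\psi(Y_N)<N^{-2/\gamma})\le CN^{-2},\qquad\Pr(m_N>N^{-1/(2\gamma)})\le e^{-\kappa\sqrt N}.$$

Thus, almost surely,

$$N^{-2/\gamma}\le m_N\le N^{-1/(2\gamma)}\quad\text{for large }N.\tag{7}$$

*Lower bound.* Let $\xi_k=\log(m_{k-1}/m_k)$ and $S_N=\sum_{k\le N}m_{k-1}^\gamma$. By (5), $\Pr_k(\xi_k>u)\le Cm_{k-1}^\gamma e^{-\gamma u}$ for $u\ge0$. The first two conditional moments of $\xi_k$ are therefore at most $Cm_{k-1}^\gamma$.

A square-integrable martingale converges where its predictable quadratic variation is finite, and is of smaller order than that variation elsewhere [16, §§12.13–12.14]. Applied to the centered $\xi_k$, this gives $\log(m_0/m_N)\le CS_N+O(1)$. By (7), $S_N\ge\kappa\log N$ for large $N$.

Consider the events

$$R_k=\{h(Y_k)>0,\ \psi(Y_k)<(1-\alpha)m_{k-1}\}.$$

By (6), $\Pr_k(R_k)\ge\kappa m_{k-1}^\gamma$. By (4), iteration $k$ is successful on $R_k$. If also $Y_{k+1}\in A$, which has conditional probability at least $a\nu(A)$, the pair of $Y_k$ enters the filter. Two applications of Lévy's lemma give the lower bound.

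They also show that $s_k\to0$, where $s_k$ is the least value of $\psi$ among the points whose pairs are in $F_k$.

*Upper bound.* Call a point *steep* if it is infeasible and $f-f^*\le h$.

*Step 1: only $O(\log N)$ steep pairs enter the filter by time $N$.* Consider those with $h\in[(1-\alpha)t,t]$. By Lemma 5, they have $-Ct\le f-f^*\le t$. None is forbidden by an earlier one, so their objective values decrease successively by at least $\alpha(1-\alpha)t$. Their number is thus bounded independently of $t$. Steep points have $h\ge\psi/2$, so by (7) only $O(\log N)$ such intervals are needed.

*Step 2: an exit is steep with probability bounded below.* For $M\ge1$, let

$$B_s=\{0<h<s,\ \varphi\ge f^*+Ms\}.$$

Split $B_s$ into the sets where $2^jMs\le\varphi-f^*<2^{j+1}Ms$. By (5) and (6), such a set contributes at most $C2^{-j}/M$ to the integral below when $2^{j+1}Ms\le t_0$. Hence

$$\int_{B_s}\frac{d\nu}{V(\varphi)}\le\frac CM+\frac{\nu\{0<h<s\}}{V(f^*+t_0/2)}.$$

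Fix $M$ and then $\bar s\le t_0/M$ so that this is at most $a/(2b)$ for all $s\le\bar s$.

Let $\tau$ be a stopping time with $X_\tau^*\in A$ and $s:=s_\tau\le\bar s$. Let $\tau'$ be the next time with an infeasible best point. The filter does not change up to time $\tau'$. Define

$$Z=\{y:\ \varphi(y)<f^*+Ms,\ h(y)<\varepsilon_h,\ \text{no pair in }F_\tau\text{ forbids }y\},$$

and let $\zeta$ be the first $k>\tau$ with $Y_k\in Z$. The set $Z$ contains all feasible points with $f<f^*+Ms$, so $\zeta$ is finite almost surely.

If $\tau'<\zeta$, then $\varphi(Y_{\tau'})\ge f^*+Ms$. Since the pair attaining $s_\tau$ does not forbid $Y_{\tau'}$, we have $Y_{\tau'}\in B_s$. Lemma 4 gives $\Pr(\zeta\le\tau'\mid\mathcal G_\tau)\ge1/2$. On this event, $X_{\zeta-1}^*$ is feasible with value at least $f^*+Ms$, so iteration $\zeta$ is successful.

The points of $Z$ that are not steep have $\psi<Ms$. By (4), the steep points of $Z$ include $\{h>0,\ f\le f^*,\ \psi<(1-\alpha)s\}$. Lemma 5, H1 and H3 therefore give

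$$\Pr\nolimits_k(Y_k\in Z,\ Y_k\text{ steep})\ge\kappa_1\Pr\nolimits_k(Y_k\in Z),\qquad k>\tau,$$

with $\kappa_1>0$ independent of $s$. Multiply by the indicator of $\{\zeta\ge k,\ \tau'\ge k\}$, take expectations given $\mathcal G_\tau$, and sum over $k$. We find that $X_{\tau'}^*$ is steep with conditional probability at least $\kappa_1/2$.

*Step 3: counting.* Let $\tau_1<\tau_2<\cdots$ be all the times with an infeasible best point. Suppose that $s_{\tau_j}\le\bar s$. Given $\mathcal G_{\tau_j}$, with probability at least $(a\nu(A))^2\kappa_1/2$ the point $Y_{\tau_j+1}$ is in $A$, the point $X_{\tau_{j+1}}^*$ is steep, and $Y_{\tau_{j+1}+1}$ is in $A$. A steep pair then enters the filter, and this event is determined by time $\tau_{j+2}$.

Lévy's lemma along even $j$ shows that at least $\kappa j$ steep pairs have entered by time $\tau_j$, for large $j$. Step 1 gives $j\le C\log\tau_j$. Every element of $\mathcal K_a$ has the form $\tau_j+1$, and the upper bound follows. □

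## 3 The algorithm with surrogate models

### 3.1 Description of the algorithm

FbSA-RBF takes $X_0^*$ from a finite random design whose law does not depend on the problem. At iteration $k$, it draws $n_t$ conditionally independent trial points in the manner of dynamically dimensioned search [14]. For each trial point, every coordinate of $X_{k-1}^*$ is chosen independently with probability $P_k$, and one coordinate is chosen if none was. The chosen coordinates receive independent centered normal increments and are projected onto $[0,1]$. We let the standard deviations depend on the past within a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$, which covers the rule in [7].

The point $Y_k$ is the least infeasible trial point among those not dominated in the plane of surrogate value and violation [7, Def. 2]. If all are dominated, any trial point may be taken. We use only two consequences of this rule.

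- **(a)** A trial point $y$ is selected if $h(y)<(1-\alpha)h(y')$ for all other trial points $y'$.
- **(b)** If some trial point is feasible, then $Y_k$ is feasible.

The results below therefore hold for every surrogate, including $f$ itself.

### 3.2 Convergence analysis

Let $\nu_1$ be Lebesgue measure on $[0,1]$ plus unit masses at $0$ and $1$, and let $\nu=\nu_1^{\otimes n}$. The law of a perturbed coordinate lies between $a_1\nu_1$ and $b_1\nu_1$, with $a_1,b_1>0$ depending only on $\lambda_\pm$. Let $\pi_k$ be the conditional law of one trial point. Then $\pi_k\ge(a_1P_k)^n\nu$.

**Lemma 6** *Suppose that $P_k\ge\bar p>0$ and that some point of $\mathcal D$ is infeasible. There are $\kappa,\rho_0>0$ such that*

$$\kappa\,\pi_k(A)\le\Pr\nolimits_k(Y_k\in A)\le n_t\,\pi_k(A)\quad\text{for all Borel sets }A\subset\{h<\rho_0\}.\tag{8}$$

*In particular H1 holds, and H3 holds if $P_k\equiv1$.*

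*Proof* Let $\bar h=\max h$, $O=\{h>\bar h/2\}$ and $\rho_0=(1-\alpha)\bar h/2$. By (a), the first trial point is selected if it lies in $A$ and the others lie in $O$. Since $\pi_k(O)\ge(a_1\bar p)^n\nu(O)>0$, the lower bound follows. The upper bound is a union bound. Finally, $\pi_k\le b_1^n\nu$ when $P_k=1$. □

Thus Theorem 1 applies when $P_k\ge\bar p$, and Theorems 2 and 3 apply when $P_k\equiv1$. For $P_k<1$, the trial points have mass on lines through the best point, and H3 may fail. The next theorem shows that these moves do not restore convergence, whatever the value of $\alpha$.

**Theorem 4** *Consider FbSA-RBF with $P_k\ge\bar p>0$. Suppose that $\mu(\mathcal D_V)>0$ and that the global minimizer $x^*$ is unique. Suppose that, near $x^*$, $f$ is $C^1$ and $h$ is Lipschitz, and that*

$$0<x_i^*<1,\qquad\partial_if(x^*)\ne0$$

*for some $i$. Then the run oscillates almost surely on $\{(X_0^*)_i\ne x_i^*\}$.*

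*Proof* By symmetry, assume $\partial_if(x^*)<0$. The points $x^*+se_i$ are infeasible for small $s>0$, so Lemma 6 applies. Hypothesis H2 also holds.

Choose a closed box $Q$, a neighborhood of $x^*$ in $\mathcal D$, whose $i$th side is $[x_i^*-\delta,x_i^*+\delta]\subset(0,1)$. Take it so small that $\partial_if\le-\theta<0$ and $h$ is $L$-Lipschitz on $Q$. Choose $t_1>f^*$ so that all feasible points with $f\le t_1$ lie in $Q$ and satisfy $|x_i-x_i^*|\le\delta/2$. For $t\le t_1$ and $\rho<\rho_0$, put

$$A_t=\{h=0,\ f<t\},\qquad B_t=\{0<h<\rho,\ \varphi<t\}.$$

We claim that every line $\ell$ parallel to $e_i$ satisfies

$$\operatorname{length}(\ell\cap B_t)\ge\kappa_\rho\operatorname{length}(\ell\cap A_t),\qquad\kappa_\rho=\min\Big\{\frac12,\frac\theta L,\frac\rho{L\delta}\Big\}.\tag{9}$$

Suppose that $\ell\cap A_t$ has length $d\in(0,\delta]$, and let $z$ be the point of its closure with the largest $i$th coordinate. Then $z$ is feasible and $f(z)\le t-\theta d$. For $0<s<\kappa_\rho d$, the point $z+se_i$ lies in $Q$ and has $f<t$, so it is infeasible by the choice of $z$. It also has $h\le Ls<\rho$ and $\varphi\le t-\theta d+\alpha Ls<t$. This proves (9).

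Suppose that $X_{k-1}^*$ is feasible with value $t\le t_1$. For a trial point that perturbs coordinate $i$, condition on its other coordinates. Its $i$th coordinate then has density between $a_1$ and $b_1$ on $(0,1)$. By (8), (9) and a union bound over the trial points,

$$\Pr\nolimits_k(Y_k\in B_t)\ge\frac{\kappa\kappa_\rho a_1}{n_tb_1}\Pr\nolimits_k\big(Y_k\in A_t,\ (Y_k)_i\ne(X_{k-1}^*)_i\big).\tag{10}$$

Consider a settling run with $(X_0^*)_i\ne x_i^*$. By Lemma 3, $X_k^*\to x^*$. Almost surely no perturbation produces the value $x_i^*$, so the $i$th coordinate of the best point changes infinitely often. The event on the right of (10), with $t=f(X_{k-1}^*)$, therefore occurs infinitely often.

By Lévy's lemma, so does the event on the left, for every rational $\rho<\rho_0$. Taking $\rho$ below the final value of $r_k$ and applying Lemma 1(iii) contradicts settling. □

It remains to examine the first conclusion of [7, Thm. 4], which assumes $P_k\ge\bar p$. The proof of [7, Lemma 3] suggests that $\sum P_k^n=\infty$ would suffice. The correct exponent is $nn_t$. Our sufficiency argument uses the event that all trial points fall in one ball, as in [10,12]. The new point is that this event cannot be avoided.

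Let $T_\varepsilon$ be the first $k$ for which $X_k^*$ is an $\varepsilon$-solution.

**Theorem 5** *Consider FbSA-RBF with $n\ge2$ and a deterministic sequence $(P_k)$.*

*(i) The best points accumulate almost surely at a global minimizer, for every problem (1), if and only if $\sum_kP_k^{nn_t}=\infty$. If the series converges, there are $C^\infty$ problems with one inequality constraint on which this fails with probability arbitrarily close to one.*

*(ii) Let $P_k\equiv P>0$. There are $\kappa,C>0$, independent of $P$ and $n_t$, such that for small $\varepsilon$,*

$$\tfrac12(CP\varepsilon)^{-nn_t}\le\sup\mathbb E\,T_\varepsilon\le(\kappa P\varepsilon)^{-nn_t}.$$

*The supremum is over the problems with $f$ and $h$ both $1$-Lipschitz in the maximum norm.*

*Proof* For $R\le1/2$, all trial points fall within distance $R$ of a given global minimizer with conditional probability at least $(a_1RP_k)^{nn_t}$. Lévy's lemma and Lemma 2 give sufficiency in (i). For the upper bound in (ii), let $\varepsilon\le\min\{1,\varepsilon_h\}$, take $R=(1-\alpha)\varepsilon/2$, and apply Lemma 2 with $K=0$.

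For the converse, fix a $C^\infty$ function $\chi:\mathbb R^n\to[0,1]$ that is positive exactly on $(-1,1)^n$ and equals one only at the origin. For small $\rho>0$, put

$$U=(1-2\rho,1)^n,\qquad z=(1-\rho,\dots,1-\rho),\qquad\chi_\rho(x)=\chi\big((x-z)/\rho\big).$$

Consider the problem

$$\text{minimize }-\frac\rho L\chi_\rho(x)\quad\text{subject to}\quad\frac\rho L\chi_\rho(x)\big(1-\chi_\rho(x)\big)\le0.$$

The constant $L$ is chosen independently of $\rho$ so that $f$ and $h$ are $1$-Lipschitz. The feasible set is $(\mathcal D\setminus U)\cup\{z\}$. We have $f=0$ outside $U$ and $f^*=f(z)=-\rho/L$.

With probability tending to one as $\rho\to0$, no design point has a coordinate in $(1-2\rho,1)$. On this event, the best point stays at $X_0^*$ until a point of $U$ is evaluated. Almost surely no trial point equals $z$. By (b), evaluating a point of $U$ then requires all $n_t$ trial points to lie in $U$. Each of them must perturb all $n$ coordinates, so this has conditional probability at most

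$$(2b_1\rho P_k)^{nn_t}.$$

If the series in (i) converges, the sum of these bounds tends to zero with $\rho$, which proves necessity. For the lower bound in (ii), take $\rho=2L\varepsilon$, so that all $\varepsilon$-solutions lie in $U$. □

For the choice $n_t=\min\{100n,5000\}$ used in [7], the exponent is already $400$ in dimension two. Uniform random sampling has exponent $n$.

## 4 Examples

In this section $n=2$, the norm defining $h$ is Euclidean, and $y=x-(\frac12,\frac12)$.

**Example 1 (a linear program).** Minimize $y_1+y_2$ subject to $y_1\ge0$ and $y_2\ge0$. At $y=(-s,0)$ we have $\varphi=-(1-\alpha)s<f^*$. By Theorem 1 and Lemmas 3 and 6, the accumulation points of FbSA-RBF with $P_k\ge\bar p$ almost surely form the whole feasible square. The minimizer is unique and the standing hypotheses of [7] hold. Thus the last assertion of [7, Thm. 4] is false unless finiteness of $\mathcal K_a$ is assumed, and here that assumption has probability zero. By Theorem 4, rescaling the objective does not help when the start has $y_1\ne0$.

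In the next two examples, the algorithm is FbSA with uniform sampling or FbSA-RBF with $P_k\equiv1$, started at $y\ne0$. In both, $f=\|y\|_\infty$ on the feasible set, which contains $\{y_1\le0\}$. Hence $2t^2\le V(t)\le4t^2$ for $0\le t<1/2$.

**Example 2 (a logarithmic cusp).** Let $\beta>0$. Put $\omega(s)=s(\log(e/s))^{-\beta}$ for $s>0$, and $\omega(s)=0$ otherwise. Minimize $\|y\|_\infty$ subject to $\omega(y_1)-|y_2|\le0$.

On the infeasible set, $y_1\le\varphi\le2y_1$. Thus $I(\rho)$ is finite exactly when $\int_0\omega(s)s^{-2}\,ds$ is finite. The algorithm converges almost surely if $\beta>1$ and oscillates almost surely if $\beta\le1$. In both cases, the solution minimizes $f$ over the whole box and the infeasible set has density zero there.

**Example 3 (a critical envelope constant).** Fix $\alpha_0\in(0,1)$ and let

$$c=\sqrt{\max\{0,\ \max\{y_1,0\}^2-|y_2|\}},\qquad f=\|y\|_\infty-(1+\alpha_0)c,$$

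with the constraint $c\le0$. On the infeasible set, $h\le y_1$ and $\varphi=y_1-(1+\alpha_0-\alpha)h$.

If $\alpha>\alpha_0$, then $\varphi\ge(\alpha-\alpha_0)y_1$ there. Since the infeasible set has width $2y_1^2$, the integral $I(\rho)$ is finite. If $\alpha\le\alpha_0$, then $\varphi\le|y_2|/y_1$, and the integral in $y_2$ diverges for every small $y_1>0$. So the algorithm converges almost surely for $\alpha>\alpha_0$ and oscillates almost surely for $\alpha\le\alpha_0$.

## 5 Conclusions

Under H1–H3 and from a nonoptimal start, the integral (3) decides whether the FbSA has a finite filter and whether its objective values converge. Under H4 they do not converge, and the number of filter updates has exact order $\log N$. The cause is that feasible pairs never enter the filter, so one infeasible best point makes every feasible point acceptable again. A separate record of the best feasible evaluated point avoids this loss: under H1, its value tends to $f^*$ whenever $V(t)>0$ for all $t>f^*$.

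For FbSA-RBF with $n\ge2$, the condition $P_k\ge\bar p$ for subsequential convergence can be weakened exactly to $\sum P_k^{nn_t}=\infty$. With constant $P_k$, no surrogate improves the worst-case order $\varepsilon^{-nn_t}$ on Lipschitz problems. For $P_k<1$ we have not obtained an exact test for whole-sequence convergence beyond the cases of Theorems 1 and 4.

## References

1. C. M. Chin and R. Fletcher. On the global convergence of an SLP-filter algorithm that takes EQP steps. *Math. Program.*, 96:161–177, 2003.
2. R. Fletcher and S. Leyffer. Nonlinear programming without a penalty function. *Math. Program.*, 91:239–269, 2002.
3. C. C. Gonzaga, E. W. Karas, and M. Vanti. A globally convergent filter method for nonlinear programming. *SIAM J. Optim.*, 14:646–669, 2003.
4. C. Huang and Z. Zhang. Non-convergence analysis of probabilistic direct search. arXiv:2606.01320, 2026.
5. T. Jeulin. Sur la convergence absolue de certaines intégrales. In *Séminaire de Probabilités XVI*, Lecture Notes in Math. 920. Springer, 1982.
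6. E. W. Karas, A. P. Oening, and A. A. Ribeiro. Global convergence of slanting filter methods for nonlinear programming. *Appl. Math. Comput.*, 200:486–500, 2008.
7. M. J. F. G. Macêdo, E. W. Karas, M. F. P. Costa, and A. M. A. C. Rocha. Filter-based stochastic algorithm for global optimization. *J. Global Optim.*, 77:777–805, 2020.
8. C. J. Price, M. Reale, and B. L. Robertson. Stochastic filter methods for generally constrained global optimization. *J. Global Optim.*, 65:441–456, 2016.
9. R. G. Regis. Convergence guarantees for generalized adaptive stochastic search methods for continuous global optimization. *Eur. J. Oper. Res.*, 207:1187–1202, 2010.
10. R. G. Regis and C. A. Shoemaker. A stochastic radial basis function method for the global optimization of expensive functions. *INFORMS J. Comput.*, 19:497–509, 2007.
11. A. Rényi. Théorie des éléments saillants d'une suite d'observations. *Ann. Fac. Sci. Univ. Clermont-Ferrand*, 8:7–13, 1962.
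12. C. Shou and M. West. A tree-based radial basis function method for noisy parallel surrogate optimization. arXiv:1908.07980, 2019.
13. F. J. Solis and R. J.-B. Wets. Minimization by random search techniques. *Math. Oper. Res.*, 6:19–30, 1981.
14. B. A. Tolson and C. A. Shoemaker. Dynamically dimensioned search algorithm for computationally efficient watershed model calibration. *Water Resour. Res.*, 43, 2007.
15. Y. Wang and C. A. Shoemaker. A general stochastic algorithmic framework for minimizing expensive black box objective functions based on surrogate models and sensitivity analysis. arXiv:1410.6271, 2014.
16. D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.
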